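# Asymptotic equivalence of discretely observed geometric Brownian motion with jumps to a Gaussian shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

A geometric Brownian motion sampled on a regular grid is known to be asymptotically equivalent to a white noise model for the log-volatility. We determine which jumps can be added without losing this property. The volatility is deterministic, bounded above and away from zero, and Hölder of order $\beta\in(1/2,1]$. The jump process has independent increments and is independent of the Brownian motion.

For a known Lévy measure $\nu$, and a drift that is a known affine function of the variance, equivalence holds if and only if $h^{r_*}(\log 1/h)^{2-r_*/2}\,\nu(|x|>h)\to0$ as $h\downarrow0$, where $r_*=(4\beta+1)/(2\beta+1)$. A Gaussian shift with a modified signal is equivalent for every $\nu$. We also find necessary and sufficient conditions for a single randomization to produce the white noise when the jump law and a bounded deterministic drift are unknown.

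## 1 Introduction

The Black–Scholes description of a stock price is commonly refined in two ways: the volatility varies with time, and the price jumps. We consider a price $S_t=e^{Y_t}$ with both features,

$$Y_t=\int_0^t b(s)\,ds+\int_0^t\sigma(s)\,dW_s+J_t,\qquad t\in[0,1].\tag{1}$$

Here $W$ is a Brownian motion and $b,\sigma$ are deterministic. The process $J$ is generated by a Poisson measure with intensity $\nu_t(dx)\,dt$, independent of $W$, the jumps of size at most one being compensated. If $\nu_t=\nu$ for all $t$, then $J$ is a Lévy process.

The price is recorded at the times $i/n$, so the data are the independent variables

$$Z_i=\sqrt n\,(Y_{i/n}-Y_{(i-1)/n})=\sqrt{v_i}\,\xi_i+\zeta_i,\qquad v_i=n\int_{(i-1)/n}^{i/n}\sigma^2(s)\,ds .\tag{2}$$

The $\xi_i$ are standard normal, and $\zeta_i$ collects the drift and the jumps. For fixed $\beta\in(1/2,1]$, $L>0$ and $0<\varepsilon<M$, the volatility ranges over

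$$\Sigma=\{\sigma:[0,1]\to[\varepsilon,M]\ :\ |\sigma(s)-\sigma(t)|\le L|s-t|^\beta\}.$$

Butucea and Nussbaum [6] treated the case $J=0$, $b=-\sigma^2/2$. They showed that this drift is negligible and that (2) is asymptotically equivalent to

$$dX_t=\frac1{\sqrt2}\log\sigma^2(t)\,dt+\frac1{\sqrt n}\,dW_t.\tag{3}$$

Two points of formulation differ from [6]. The signal is printed there with $\log\sigma$, whereas the Fisher information requires $\log\sigma^2$, as in the Gaussian scale example of [8]. Also, the upper bound $M$ appears there only in the proof.

We extend both assertions of [6] to model (1), under conditions that are necessary as well as sufficient.

Suppose first that $J$ is a Lévy process with known $\nu$, and that $b=b_0-\theta\sigma^2$ with known constants $b_0,\theta$. Theorem 1 shows that (2) and (3) are asymptotically equivalent if and only if

$$\lim_{h\downarrow0}\ h^{r_*}\Big(\log\frac1h\Big)^{2-r_*/2}\nu(|x|>h)=0,\qquad r_*=\frac{4\beta+1}{2\beta+1}.\tag{4}$$

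The critical Blumenthal–Getoor index $r_*\in(3/2,5/3]$ thus depends on the smoothness of the volatility, and many processes of infinite variation are allowed. If (4) fails, the data are still equivalent to a Gaussian shift, but the logarithm must be replaced by another function. The result of [6] is the case $\nu=0$, $b_0=0$, $\theta=1/2$.

Suppose next that the jump law and a bounded drift are unknown, subject to $\nu_t(|x|>h)\le\Lambda(h)$ for a nonincreasing function $\Lambda$. Theorem 2 shows that one randomization turns (2) into (3), uniformly over these nuisance parameters, exactly when

- $h\Lambda(h)\to0$, if $\nu_t$ is constant in time;
- $h\sqrt{\log(1/h)}\,\Lambda(h)\to0$, if $\nu_t$ may vary with time.

Grama and Nussbaum [8] proved equivalence to a Gaussian shift for regression driven by a fixed regular parametric family. Our Lemma 4 adapts their method to the $n$-dependent families arising from (2). Carter [7] and Reiß [17] treated unknown variances and microstructure noise, without jumps. Mariucci [14] allowed finitely many jumps, with the drift as the parameter of interest.

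For constant volatility, Aït-Sahalia and Jacod [1, 2] showed that Lévy jumps do not change the limiting Fisher information. Condition (4) shows that this is not enough for equivalence in the nonparametric model. For unknown jumps, Jacod and Reiß [10] identified the index one as the limit for $\sqrt n$-consistent estimation of integrated volatility. Theorem 2 concerns all decision problems about $\sigma$ with bounded loss, and it resolves the boundary at that index. To our knowledge, the three criteria above are new.

Section 2 collects the notation and the tools. Section 3 proves the results, first for known and then for unknown jumps.

## 2 Notation, definitions

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For experiments $E=(P_\sigma)$ and $F=(Q_\sigma)$, the deficiency is $\delta(E,F)=\inf_K\sup_\sigma\|KP_\sigma-Q_\sigma\|$, the infimum being over Markov kernels. The Le Cam distance is $\Delta(E,F)=\max\{\delta(E,F),\delta(F,E)\}$; see [12].

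Put $\mathcal V=[\varepsilon^2,M^2]$ and

$$k=\lceil n^{1/(2\beta+1)}\rceil,\qquad \rho_n=n^{-(2\beta-1)/(4\beta+2)}\log^4n,\qquad h_n=\sqrt{\log n/n}.$$

Then $k\ge n^{1/3}$, $\sqrt k\asymp n^{1-r_*/2}$ and $k^{1/2-\beta}\asymp k/\sqrt n=o(\rho_n)$. Positive constants $c,C$ may change from line to line and depend only on the fixed quantities defining the model. Inequalities are asserted for large $n$.

The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We have $\|P-Q\|\le H$ and $H^2\le2\|P-Q\|$, and $H^2$ is subadditive over products. For $v,v'$ in a fixed compact subset of $(0,\infty)$,

$$H^2\big(N(a,v),N(a',v')\big)\le C\{(a-a')^2+(v-v')^2\}.\tag{5}$$

The same bound holds after both laws are convolved with a common law.

If the likelihood processes of $E$ and $F$, with respect to dominating probability measures, have versions $R_\sigma,R'_\sigma$ on one probability space, then (see [12, 15])

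$$\Delta^2(E,F)\le\sup_\sigma \mathbb E\big(\sqrt{R_\sigma}-\sqrt{R'_\sigma}\big)^2.\tag{6}$$

For a Lipschitz function $\Gamma$ on $\mathcal V$, let $G_n(\Gamma)$ be the experiment $dX_t=\Gamma(\sigma^2(t))\,dt+n^{-1/2}dW_t$. Let $F_n(\Gamma)$ be the regression $y_i=\Gamma(v_i)+\eta_i$ with independent standard normal errors. Replacing the drift by a step function and using sufficiency, as in Brown and Low [4], gives

$$\Delta(F_n(\Gamma),G_n(\Gamma))\le Cn^{1/2-\beta}\le C\rho_n.\tag{7}$$

Model (3) is $G_n=G_n(\Gamma_0)$ with $\Gamma_0(v)=2^{-1/2}\log v$.

We use the following theorem of Sakhanenko [18]. Let $X_1,\dots,X_m$ be independent and centered, with $\lambda\,\mathbb E|X_i|^3e^{\lambda|X_i|}\le \mathbb EX_i^2$ for some $\lambda>0$. Then they can be coupled with independent $N_i\sim N(0,\mathbb EX_i^2)$ so that, for an absolute constant $c$,

$$\mathbb E\exp\Big(c\lambda\max_{j\le m}\Big|\sum_{i\le j}(X_i-N_i)\Big|\Big)\le1+\lambda\Big(\sum_i\mathbb EX_i^2\Big)^{1/2}.\tag{8}$$

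Finally, let $\bar\nu$ be nonincreasing with $\nu_t(|x|>h)\le\bar\nu(h)$ for all $t$ and $h\in(0,1]$. Then

$$\mathbb E[\zeta_i^2\wedge nh^2]\le4\int_0^hx\bar\nu(x)\,dx+\frac1n\Big(\|b\|_\infty+2\int_{h/2}^1\bar\nu(x)\,dx\Big)^2.\tag{9}$$

Indeed, the $i$-th interval contains a jump larger than $h$ with probability at most $\bar\nu(h)/n$, and $h^2\bar\nu(h)\le2\int_0^hx\bar\nu(x)dx$. Off that event, $\zeta_i$ is the sum of a centered variable of variance at most $2\int_0^hx\bar\nu(x)dx$ and a constant whose square is at most the last term of (9).

## 3 Equivalence results

We begin with known jumps. Let $J$ be a Lévy process with Lévy measure $\nu$, let $b=b_0-\theta\sigma^2$, and let $E_n$ be the experiment (2) with $\sigma\in\Sigma$. Subtracting a constant, we assume $b_0=0$.

Let $\zeta=\sqrt nJ_{1/n}$, and let $p_v$ be the density of $Z=\sqrt v\,\xi+\zeta$, where $\xi$ is an independent standard normal variable. Write $l_v=\log p_v$, with dots for derivatives in $v$. Define

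$$I(v)=\mathbb E_v\dot l_v^2,\qquad \iota(v)=\tfrac12\,\mathbb E_v\operatorname{Var}(\xi^2\mid Z),\qquad\iota_n=\max_{v\in\mathcal V}\iota(v),\qquad\Gamma_n(v)=\int_{\varepsilon^2}^v\sqrt{I(w)}\,dw .$$

**Lemma 1** *The following hold for $v,w\in\mathcal V$, with constants that do not depend on the law of $\zeta$.*

*(a) $\mathbb E_v|\partial_v^jl_v|^4\le C$ for $j=1,2,3$, and $\mathbb E_ve^{c|\dot l_v|}\le C$.*

*(b) $\mathbb E_v\dot l_v=0$ and $I(v)=-\mathbb E_v\ddot l_v=(1-\iota(v))/(2v^2)$. The functions $I$ and $\iota$ are Lipschitz with constant $C$.*

*(c) $\mathbb E_w(p_v/p_w)^q\le\exp\{Cq^2(v-w)^2\}$ whenever $q\ge1$ and $q|v-w|\le c$.*

**Proof.** With $\mathrm{He}_j$ denoting the Hermite polynomials, the heat equation gives

$$\frac{\partial_v^jp_v}{p_v}(Z)=(2v)^{-j}\,\mathbb E_v[\mathrm{He}_{2j}(\xi)\mid Z].$$

Jensen's inequality yields (a). The cases $j=1,2$ yield the identities in (b), because $\operatorname{Var}\xi^2=2$. The derivative in $v$ of $\dot p_v^2/p_v$ is $2\dot p_v\ddot p_v/p_v-\dot p_v^3/p_v^2$. Its $L^1$ norm is bounded, so $I$ and $\iota$ are Lipschitz.

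For (c), put $u=w/v-1$. Then $(p_v/p_w)(Z)=\mathbb E_w[\sqrt{1+u}\,e^{-u\xi^2/2}\mid Z]$. For $|qu|\le1/2$, its $q$-th moment is at most $(1+u)^{q/2}(1+qu)^{-1/2}\le e^{q^2u^2/2}$. ■

Thus $\iota(v)$ is the fraction of Fisher information destroyed by the jumps. We bound it from both sides.

**Lemma 2** *We have $\iota_n\to0$. With $u_n=\varepsilon h_n/\sqrt{10}$,*

$$c\log^2n\cdot\min\Big\{\frac{\nu(u_n/2<|x|\le u_n)}n,\ n^{-1/10}\Big\}\le\iota_n\le C\log n\cdot \mathbb E[\zeta^2\wedge\log n]+\frac Cn.$$

**Proof.** Predict $\xi^2$ by $(Z^2/v)\wedge T$. The error is at most

$$\big(|2\xi\zeta/\sqrt v+\zeta^2/v|\wedge T\big)+(\xi^2-T)_+ .$$

Hence $\iota_n\le C\,\mathbb E[(\zeta^2+\zeta^4)\wedge T^2]+Ce^{-T/4}$. Since $J$ has no Gaussian part, $\zeta\to0$ in probability, and so $\iota_n\to0$. The choice $T=4\log n$ gives the upper bound.

For the lower bound take $v=\varepsilon^2$ and $A=\{u_n/2<|x|\le u_n\}$. Put $\lambda=\nu(A)/n$, $\kappa^2=(\log n)/10$ and $y(x)=x\sqrt n/\varepsilon$, so that $\kappa/2<|y|\le\kappa$ on $A$. Let $N$ count the jumps in $A$ up to time $1/n$, and set

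$$g(\xi)=\frac1n\int_Ae^{y(x)\xi-y(x)^2/2}\,\nu(dx).$$

For bounded $f$, Mecke's formula [11, Theorem 4.1] and a Gaussian change of variable give

$$\mathbb E[f(Z)N]=\frac1n\int_A\mathbb Ef(Z+\sqrt n\,x)\,\nu(dx)=\mathbb E[f(Z)g(\xi)].$$

Therefore $U=N-g(\xi)$ satisfies $\mathbb E[U\mid Z]=0$. Since $N$ is Poisson and independent of $\xi$,

$$|\mathbb E(\xi^2-1)U|=\frac1n\int_Ay^2\,d\nu\ge\frac{\lambda\kappa^2}4,\qquad \mathbb EU^2\le\lambda+\lambda^2e^{\kappa^2}.$$

In the first expectation we may replace $\xi^2-1$ by $\xi^2-\mathbb E[\xi^2\mid Z]$. The Cauchy–Schwarz inequality then gives $2\iota(v)\ge\kappa^4\min(\lambda,e^{-\kappa^2})/32$. ■

From now on $n$ is so large that $\iota_n\le1/2$. Then $I$ is bounded below, and $\Gamma_n$ is bi-Lipschitz with a Lipschitz derivative, uniformly in $n$.

The next lemma is a mean square form of the functional Hungarian construction of Grama and Nussbaum [9]. For identically distributed variables it follows from (8) by symmetrization.

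**Lemma 3** *Let $m\le n$ be a power of two, and let $Z_1,\dots,Z_m$ be independent with density $p_w$. They can be coupled with independent $N_i\sim N(0,I(w))$ so that*

$$\mathbb E\Big(\sum_if_i\,(\dot l_w(Z_i)-N_i)\Big)^2\le C\log^2n\,\{\gamma^2+(m/n)^{2\beta}\}$$

*for every deterministic sequence with $|f_i|\le\gamma$ and $|f_i-f_j|\le C|(i-j)/n|^\beta$.*

**Proof.** Put $D_i=\dot l_w(Z_i)-N_i$ and $D^*=\max_j|\sum_{i\le j}D_i|$. By Lemma 1, (8) applies with a constant $\lambda$. We can therefore arrange $\mathbb E(D^*)^2\le C\log^2n$.

Now permute the pairs $(Z_i,N_i)$ by an independent, uniformly chosen automorphism of the tree of dyadic subintervals of $\{1,\dots,m\}$. Each of the two sequences keeps its law. After the permutation, put $d_0=\sum_iD_i$. For a dyadic interval $A$ with halves $A^\pm$, put $d_A=\sum_{A^+}D_i-\sum_{A^-}D_i$. All these variables are bounded by $4D^*$, with $D^*$ computed before the permutation.

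Exchanging the halves of $A$ preserves the joint law and changes the sign of $d_A$. It fixes $d_0$ and every $d_{A'}$ with $A'\ne A$ and $|A'|\ge|A|$. Hence these variables are orthogonal. With bars denoting averages, the Haar expansion reads

$$\sum_if_iD_i=\bar f\,d_0+\tfrac12\sum_A(\bar f_{A^+}-\bar f_{A^-})\,d_A .$$

Since $2\beta>1$, we have $\sum_A(|A|/n)^{2\beta}\le C(m/n)^{2\beta}$, and the claim follows. ■

**Lemma 4** *For every Lévy measure $\nu$, $\ \Delta(E_n,G_n(\Gamma_n))\le C\rho_n$.*

**Proof.** By (7) it suffices to compare $E_n$ with $F_n(\Gamma_n)$. Put $\gamma=n^{-\beta/(2\beta+1)}\log n$, and let $m$ be the largest power of two not exceeding $1/(\gamma^2\log n)$. Note that $(m/n)^\beta=o(\gamma)$.

*Local comparison.* Divide the even indices into at most $Cn/m$ consecutive blocks whose lengths are powers of two, none exceeding $m$. Let $(w_i)$ take values in $\mathcal V$ and be constant on blocks. Restrict $\sigma$ by requiring $|f_i|\le\gamma$ for even $i$, where $f_i=v_i-w_i$.

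By (5), replacing the means $-\theta v_i/\sqrt n$ by the known values $-\theta w_i/\sqrt n$ costs at most $C\gamma$. After subtracting these values, $Z_i$ has density $p_{v_i}$. On a block with center $w$, use the coupling of Lemma 3 and put

$$R=\prod_i\frac{p_{v_i}}{p_w}(Z_i),\qquad R'=\exp\Big(\sum_if_iN_i-\frac{I(w)}2\sum_if_i^2\Big).$$

Here $R'$ is the likelihood ratio of the observations $\sqrt{I(w)}f_i+\eta_i$.

By Lemma 1(a),(c) and Cauchy–Schwarz, $\mathbb E_w(\partial_v^3l_v)^2\le C$ for $|v-w|\le\gamma$. Taylor's formula therefore gives

$$\log R-\log R'=\sum_if_i(\dot l_w(Z_i)-N_i)+\frac12\sum_if_i^2\big(\ddot l_w(Z_i)+I(w)\big)+\text{remainder},$$

with a remainder of $L^2$ norm at most $Cm\gamma^3$. The second sum has independent centered terms. Thus

$$\mathbb E(\log R-\log R')^2\le C(\gamma^2\log^2n+m\gamma^4+m^2\gamma^6)\le C\gamma^2\log^2n.$$

For $q=\log n$, Lemma 1(c) and the Gaussian moment formula give $\mathbb ER^q+\mathbb ER'^q\le2e^{Cq^2m\gamma^2}\le2n^C$. Hence $\mathbb E[(R\vee R')1\{R\vee R'>A\}]\le n^{-2}$ for a large constant $A$. It follows that

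$$\mathbb E(\sqrt R-\sqrt{R'})^2\le\frac A4\,\mathbb E(\log R-\log R')^2+n^{-2}\le C\gamma^2\log^2n.$$

Couple the blocks independently. The sum of these bounds is at most $Cn\gamma^4\log^3n\le C\rho_n^2$. Moreover, $\Gamma_n(w_i)+\sqrt{I(w_i)}f_i=\Gamma_n(v_i)+O(\gamma^2)$, and $\sqrt n\gamma^2\le\rho_n$. By (5) and (6), the even halves of $E_n$ and $F_n(\Gamma_n)$ are within $C\rho_n$ on the restricted parameter set. The same holds for the odd halves.

*Preliminary estimators.* Either half of either experiment provides estimates of all the $v_i$. Partition $\{1,\dots,n\}$ into intervals of length of order $n/k$. In $E_n$, average $\cos Z_i$ over the available indices of each interval, and use

$$\mathbb E\cos Z_i=e^{-v_i/2}\big(\mathbb E\cos\zeta+O(n^{-1/2})\big),$$

where $\mathbb E\cos\zeta$ is known and tends to one. In the regression, average the $y_i$. In both cases project the average onto the range of the relevant bi-Lipschitz function on $\mathcal V$ and invert that function.

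Hoeffding's inequality and the Gaussian tail bound give a uniform error of at most $C(k^{-\beta}+\sqrt{k\log n/n})=o(\gamma)$, with probability $1-O(1/n)$. On each block take for $w$ the estimate at its first index, rounded to a finite grid of mesh $1/n$. The local restriction then holds with probability $1-O(1/n)$.

*Globalization.* As in [15], keep the odd half, compute $(w_i)$ from it, and apply the corresponding local kernel to the even half. The halves are independent, so this exchanges the even half for its Gaussian counterpart, in either direction, at cost $C\rho_n$. Then keep the Gaussian even half and exchange the odd half in the same way. ■

Our lower bounds compare Bayes risks on a hypercube, a method used for Le Cam distances in [5] and [16]. The Bayes error of a binary experiment $(P,Q)$ is $(1-\|P-Q\|)/2$.

**Lemma 5** *Let $E$ and $F$, indexed by $\omega\in\{0,1\}^d$, be $d$-fold products of binary experiments with Bayes errors $p'$ and $p$, respectively. If $p\ge c_1>0$, then*

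$$\delta(E,F)\ge c\min\{1,\sqrt d\,(p'-p)\},$$

*where $c$ depends only on $c_1$.*

**Proof.** Assume $p'>p$, and give $\omega$ the uniform prior. In $F$, the coordinatewise Bayes rule makes $\mathrm{Bin}(d,p)$ errors.

In $E$, the $\omega_j$ are independent given the data. For any estimator, the conditional error probability of coordinate $j$ is at least that of the Bayes rule. The number of errors is therefore stochastically at least $\mathrm{Bin}(d,p')$.

Take as loss the indicator of more than $t=\lfloor(d-1)p\rfloor$ errors. With $q=\min(p',p+d^{-1/2})$,

$$\delta(E,F)\ge \mathbb P(\mathrm{Bin}(d,p)\le t)-\mathbb P(\mathrm{Bin}(d,q)\le t)=d\int_p^q\mathbb P(\mathrm{Bin}(d-1,u)=t)\,du .$$

By Stirling's formula the integrand is at least $c/\sqrt d$. ■

**Theorem 1** *Let $\beta\in(1/2,1]$. Let $J$ be a Lévy process with known Lévy measure $\nu$, and let $b=b_0-\theta\sigma^2$ with known $b_0,\theta$.*

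*(a) The experiments $E_n$ and $G_n(\Gamma_n)$ are asymptotically equivalent, and*

$$c\min\{1,\sqrt k\,\iota_n\}-C\rho_n\le\Delta(E_n,G_n)\le C(\sqrt k\,\iota_n+\rho_n).\tag{10}$$

*(b) $\Delta(E_n,G_n)\to0$ if and only if (4) holds.*

*(c) If $h^r\nu(|x|>h)$ has a finite positive limit as $h\downarrow0$, with $\frac{2\beta+2}{2\beta+1}<r<2$, then*

$$\Delta(E_n,G_n)\asymp\min\big\{1,\ n^{(r-r_*)/2}(\log n)^{2-r/2}\big\}.$$

**Proof.** (a) The first assertion is Lemma 4. By that lemma, it remains to compare the two Gaussian shifts. Lemma 1(b) gives $\Gamma_n'=\Gamma_0'\sqrt{1-\iota}$, so $\Gamma_0-\Gamma_n$ has Lipschitz constant at most $C\iota_n$.

For the upper bound, pass to regressions by (7). The local averages in the proof of Lemma 4 give estimates $\hat v_i$, based on the odd half, with $\sum_i\mathbb E(\hat v_i-v_i)^2\le Ck$. Add $(\Gamma_0-\Gamma_n)(\hat v_i)$ to each even observation. Conditionally on the odd half, the resulting means differ from $\Gamma_0(v_i)$ by at most $C\iota_n|\hat v_i-v_i|$. The total variation error is thus at most $C\iota_n\sqrt k$. Subtracting the same quantities gives the reverse kernel. The odd half is treated next in the same way.

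For the lower bound, let $v^*$ maximize $\iota$ and let $\varphi(x)=\min(x,1-x)_+$. Put

$$\sigma_\omega^2(t)=v^*\pm c_0k^{-\beta}\sum_{j=1}^k\omega_j\,\varphi(kt-j+1),\qquad\omega\in\{0,1\}^k.$$

For a suitable sign and a small constant $c_0$, all $\sigma_\omega$ belong to $\Sigma$. Both shifts then reduce to products of binary experiments. Their Bayes errors are $p=\Phi(-a_0/2)$ for $G_n$ and $p'=\Phi(-a_n/2)$ for $G_n(\Gamma_n)$, where $a_0,a_n$ are $\sqrt n$ times the $L^2$ distances between the two signals on one interval.

We have $a_0\asymp1$. Since $\iota$ is Lipschitz, $a_n\le a_0(1-\iota_n/2+Ck^{-\beta})$. Hence $p'-p\ge c\iota_n-Ck^{-\beta}$, and Lemma 5 proves (10).

(b) By (10), equivalence means $\iota_n=o(n^{r_*/2-1})$. Put $\phi(h)=h^{-r_*}(\log1/h)^{r_*/2-2}$ and $\bar\nu(h)=\nu(|x|>h)$.

Suppose $\bar\nu=o(\phi)$. Then (9), with $b=0$ and $h=h_n$, gives

$$\mathbb E[\zeta^2\wedge\log n]=o(n^{r_*/2-1}/\log n)+O(n^{r_*-2}).$$

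The upper bound of Lemma 2 yields $\iota_n=o(n^{r_*/2-1})$.

Conversely, suppose $\sqrt k\,\iota_n\to0$. Since $\sqrt k\,n^{-1/10}\to\infty$, the lower bound of Lemma 2 gives

$$\nu(u_n/2<|x|\le u_n)=o(n^{r_*/2}/\log^2n)=o(\phi(u_n)).$$

As $u_{n+1}/u_n\to1$, this implies $\nu(2h/3<|x|\le h)=o(\phi(h))$ as $h\downarrow0$. Because $\phi(3h/2)/\phi(h)\to(2/3)^{r_*}<1$, summation over geometric shells gives (4).

(c) Here $r>1$, and (9) gives $\mathbb E[\zeta^2\wedge\log n]\le Ch_n^{2-r}$. Also $\nu(u_n/2<|x|\le u_n)\asymp h_n^{-r}$. By Lemma 2, $\min\{1,\sqrt k\,\iota_n\}$ has the stated order. This order dominates $\rho_n$ because $r>(2\beta+2)/(2\beta+1)$. Now apply (10). ■

**Remark 1** *Equivalence to (3) holds if the Blumenthal–Getoor index of $J$ is below $r_*$, and it fails if the index is above $r_*$. For stable jumps of index $r$ it holds exactly when $r<r_*$.*

We turn to unknown drift and jumps. Fix $B\ge0$ and a nonincreasing function $\Lambda:(0,1]\to[0,\infty)$. Let $\mathcal A$ be the class of all $(b,(\nu_t))$ with $|b|\le B$ and $\nu_t(|x|>h)\le\Lambda(h)$ for all $t$ and $h\in(0,1]$. Let $\mathcal L$ be the subclass in which $\nu_t$ does not depend on $t$.

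Write $P_{\sigma,b,\nu}$ for the law of (2) and $Q_\sigma$ for that of (3). For $\mathcal C=\mathcal A$ or $\mathcal L$, put

$$\delta_n(\mathcal C)=\inf_K\ \sup_{\sigma\in\Sigma}\ \sup_{(b,\nu)\in\mathcal C}\|KP_{\sigma,b,\nu}-Q_\sigma\| .$$

**Remark 2** *Lemma 4 with $J=0$ and $b=0$ shows that $\bigotimes_iN(0,v_i)$ can be simulated from (3), and conversely, within $C\rho_n$. Any given drift and jumps can then be added. Hence, for losses in $[0,1]$ that do not involve the nuisance parameters, the minimax risks in (2) and (3) differ by at most $\delta_n(\mathcal C)+C\rho_n$. This is the sense of equivalence below. The data (2) also carry information about the jumps themselves.*

For the upper bounds assume $h\Lambda(h)\to0$. With suprema taken over $i$ and $\mathcal A$, (9) gives

$$e_n:=\sup \mathbb E[\zeta_i^2\wedge1]=o(n^{-1/2}),\qquad\bar e_n:=\sup \mathbb E[\zeta_i^2\wedge\log n]=o(h_n).\tag{11}$$

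We use a smooth version of Mancini's truncation [13]. Fix an even $C^2$ function $\Psi\ge0$ that equals $z^2$ on $[-1,1]$ and is constant outside $[-2,2]$. Put $\psi(z)=T\Psi(z/\sqrt T)$ with $T=20M^2\log n$. Then

$$\psi(z)\le C(z^2\wedge\log n),\qquad|\psi'(z)|\le C(|z|\wedge\sqrt{\log n}),\qquad|\psi''|\le C,$$

and $\mathbb E\psi(\sqrt v\,\xi)=v+O(n^{-9})$ for $v\in\mathcal V$.

Partition $\{1,\dots,n\}$ into consecutive blocks of lengths $\ell\asymp\log^{10}n$. For $\alpha\in\mathbb R$, define a kernel $K_\alpha$ as follows. On each block, compute $S=\sum_i(\psi(Z_i)-\alpha)$ and return $\sqrt{S_+}$ times an independent uniform point of the unit sphere of $\mathbb R^\ell$.

Let $\bar v_i$ be the average of the $v_j$ over the block containing $i$, and let $\bar Z_i=\sqrt{\bar v_i}\,\xi_i+\zeta_i$.

**Lemma 6** *If $h\Lambda(h)\to0$ and $|\alpha|\le h_n$, then, uniformly over $\Sigma$ and $\mathcal A$,*

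$$\Big\|K_\alpha P_{\sigma,b,\nu}-\bigotimes_iN(0,v_i)\Big\|\le C\Big(\rho_n+\sqrt n\max_i|\mathbb E\psi(\bar Z_i)-\bar v_i-\alpha|+\frac{\sqrt n\,(e_n+|\alpha|)}{\log n}\Big).$$

**Proof.** By (5), replacing $v_i$ by $\bar v_i$ in both the input and the target costs at most $C\sqrt n(\ell/n)^\beta\le C\rho_n$.

Given $\zeta_i$, the density of $|\bar Z_i|$ relative to that of $\sqrt{\bar v_i}\,|\xi_i|$ is

$$e^{-\zeta_i^2/(2\bar v_i)}\cosh(z\zeta_i/\bar v_i)\ge e^{-\zeta_i^2/(2\bar v_i)}.$$

We may therefore represent the squares as

$$\bar Z_i^2=(1-A_i)\,\bar v_i\,\xi_i'^2+A_iU_i^2.\tag{12}$$

Here all the $A_i,\xi_i',U_i$ are independent, $\xi_i'$ is standard normal, and $A_i$ is Bernoulli with parameter $1-\mathbb Ee^{-\zeta_i^2/(2\bar v_i)}\le Ce_n$.

Fix a block, with $\bar v_i=v$, and put

$$s=\sum_iA_i,\qquad u=\frac1v\Big(\sum_iA_i\psi(U_i)-\ell\alpha\Big),\qquad q=s+|u|.$$

Outside an event of probability $O(n^{-9})$, the ratio $S/v$ equals $\sum_i(1-A_i)\xi_i'^2+u$. Given $(s,u)$, the latter has the law of $\chi^2_{\ell-s}+u$.

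By (11), $\mathbb P(s\ge6)\le(C\ell e_n)^6\le n^{-5/2}$. On that event replace $(s,u)$ by $(0,0)$. After this change $q\le C\log n$, and (12) gives

$$\mathbb Eq\le C\ell(e_n\log n+|\alpha|),\qquad \mathbb E(u-s)=\frac1v\sum_i\big(\mathbb E\psi(\bar Z_i)-v-\alpha\big)+O(n^{-2}).\tag{13}$$

Let $g_\ell$ be the $\chi^2_\ell$ density, and let $x=\ell+y$ with $|y|\le\sqrt\ell\log n$. Stirling's formula gives

$$\begin{aligned}\log\frac{g_{\ell-s}(x-u)}{g_\ell(x)}&=\Big(\frac{\ell-s}2-1\Big)\log\Big(1-\frac ux\Big)+\frac u2-\frac s2\log\frac x\ell+O\Big(\frac s\ell\Big)\\&=\frac{(u-s)y}{2\ell}+O\Big(\frac{q\log^2n}\ell\Big).\end{aligned}$$

The first term tends to zero uniformly, and its square is $O(q\log^3n/\ell)$. Hence

$$\frac{\mathbb E\,g_{\ell-s}(x-u)}{g_\ell(x)}=1+\frac{y\,\mathbb E(u-s)}{2\ell}+O\Big(\frac{\log^3n\ \mathbb Eq}\ell\Big).$$

Both densities put mass $O(e^{-c\log^2n})$ outside this range of $x$. Since $\int y^2g_\ell=2\ell$, (13) shows that the squared Hellinger distance between the law of $S/v$ and $\chi^2_\ell$ is at most

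$$C\Big(\ell\max_i|\mathbb E\psi(\bar Z_i)-v-\alpha|^2+(e_n+|\alpha|)^2\log^8n+n^{-5/2}\Big).$$

Sum over the $O(n/\log^{10}n)$ blocks. Finally, if $S$ has the law $v\chi^2_\ell$, the output on that block consists of independent $N(0,v)$ variables. ■

The next lemma measures how well jumps can imitate an increase of the volatility.

**Lemma 7** *Let $v_0=\varepsilon^2$. Suppose that $0\le v_i-v_0\le Cm^{-1/2}$ for $i=1,\dots,m$ and that $\sum_i(v_i-v_0)\ge c\sqrt m$. Put $P_0=N(0,v_0)^{\otimes m}$ and $P_1=\bigotimes_iN(0,v_i)$.*

*Let $P_*$ be the law of $m$ increments (2) with $\sigma=\varepsilon$, $b=0$, and Lévy measure with mass $n\pi/2$ at each of the points $\pm\varepsilon\kappa/\sqrt n$, where $\kappa\ge1$. Put $\mu=\sqrt m\,\pi\kappa^2$ and $\tau=\mu e^{\kappa^2/2}$. If $\tau\le1$ and $m$ is large, then $\|P_1-P_0\|\le1-c$ and*

$$\|P_1-P_*\|\le\|P_1-P_0\|-c\mu+C\big(\tau^{4/3}+\tau m^{-1/4}+m^{-1/2}\big).$$

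**Proof.** The first assertion holds because the Kullback–Leibler divergence of $P_1$ from $P_0$ is bounded.

Replace the Poisson number of jumps in each sampling interval by a Bernoulli variable with parameter $\pi$. This changes $P_*$ by at most $m\pi^2\le\tau^{4/3}$. Write $R=dP_1/dP_0$ and $D=dP_*/dP_0-1$. Then

$$\mathbb E_0D^2=\big(1+\pi^2(\cosh(\kappa^2)-1)\big)^m-1\le2\tau^2 .$$

Apply the inequality $(x-D)_+\le x_+-D1\{x>0\}+|D|1\{|x|\le|D|\}$ with $x=R-1$. It gives

$$\|P_1-P_*\|\le\|P_1-P_0\|-\{P_*(R>1)-P_0(R>1)\}+\mathbb E_0\big[|D|\,1\{|R-1|\le|D|\}\big].\tag{14}$$

Up to an additive constant, $\log R=\sum_iw_iZ_i^2$. The weights satisfy $0\le w_i\le Cm^{-1/2}$, $\sum w_i\asymp\sqrt m$ and $\sum w_i^2\asymp1$. Under $P_0$, the mean of $\log R$ is bounded and its variance is of order one.

Under $P_*$, the mean increases by $v_0\pi\kappa^2\sum w_i\asymp\mu$, and the variance changes by $O(\pi\kappa^4)=O(m^{-1/2})$. The sixth moments of the $Z_i$ stay bounded, because $\pi\kappa^6\le C\tau/\sqrt m$. The Berry–Esseen theorem yields

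$$P_*(R>1)-P_0(R>1)\ge c\mu-Cm^{-1/2},\qquad P_0(|R-1|\le t)\le C(t+m^{-1/2}).$$

By the Cauchy–Schwarz and Chebyshev inequalities, the last term of (14) is at most $C\tau(t+m^{-1/2}+\tau^2/t^2)^{1/2}$. Take $t=\tau^{2/3}$. ■

**Theorem 2** *Let $\beta\in(1/2,1]$, $B\ge0$, and let $\Lambda$ be nonincreasing.*

*(a) $\delta_n(\mathcal L)\to0$ if and only if $h\Lambda(h)\to0$ as $h\downarrow0$.*

*(b) $\delta_n(\mathcal A)\to0$ if and only if $h\sqrt{\log(1/h)}\,\Lambda(h)\to0$ as $h\downarrow0$.*

*(c) If $\Lambda(h)\asymp h^{-r}$ with $\frac2{2\beta+1}<r<1$, then $\delta_n(\mathcal A)\asymp n^{(r-1)/2}(\log n)^{1-r/2}$.*

**Proof.** By Remark 2, we may use $\bigotimes_iN(0,v_i)$ as the target in place of $Q_\sigma$, at cost $C\rho_n$.

*Upper bounds in (b) and (c).* The function $g(a)=\mathbb E\psi(\sqrt v\,\xi+a)-\mathbb E\psi(\sqrt v\,\xi)$ is even and has a bounded second derivative. Therefore

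$$|g(a)|\le C(a^2\wedge\log n),\qquad|g(a)-\psi(a)|\le C(a^2\wedge1).\tag{15}$$

For $|a|>1$, the second bound follows by expanding $\psi$ around $a$.

Lemma 6 with $\alpha=0$ now gives $\delta_n(\mathcal A)\le C(\rho_n+\sqrt n\,\bar e_n)$. Under the condition in (b), (9) yields $\bar e_n=o(n^{-1/2})$. In case (c) it yields $\bar e_n\le Ch_n^{2-r}$, and the resulting rate dominates $\rho_n$ because $r>2/(2\beta+1)$.

*Sufficiency in (a).* All estimates in this part are uniform over $\Sigma$ and $\mathcal L$. Put $\alpha_0=\mathbb E\psi(\sqrt nJ_{1/n})$, which is $o(h_n)$ by (11). The drift contributes at most $B/\sqrt n$ to $\zeta_i$. The bounds on $\psi'$ and $\psi''$ thus give $|\mathbb E\psi(\zeta_i)-\alpha_0|\le C(\sqrt{\bar e_n/n}+1/n)$. With (11) and (15), we obtain

$$\max_i|\mathbb E\psi(\bar Z_i)-\bar v_i-\alpha_0|=o(n^{-1/2}).\tag{16}$$

The kernel $K_{\alpha_0}$ would therefore suffice, but $\alpha_0$ is unknown.

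To estimate it, we discard the largest increment of each small group, in the spirit of [3]. Choose integers $m\to\infty$ with $m\le\log n$ and $m\sqrt n\,e_n\to0$. Split each block into groups of sizes between $m$ and $2m$. For a group $G$ of size $j$, put

$$V_G=\kappa_j\Big(\sum_GZ_i^2-\max_GZ_i^2\Big),\qquad\kappa_j=\frac j{j-\mathbb E\max_{i\le j}\xi_i^2}=1+O\Big(\frac{\log j}j\Big),$$

and let $\hat\alpha=n^{-1}\big(\sum_i\psi(Z_i)-\sum_GV_G\big)$.

To analyse $\hat\alpha$, we may replace $Z_i$ by $\bar Z_i$ and use (12). Let $V_G'$ be $V_G$ computed from the squares $\bar v_i\xi_i'^2$. We make three comparisons.

1. The probability that some group has two indices with $A_i=1$ is at most $Cnme_n^2\to0$. Off that event, $|V_G-V'_G|\le C(\sum_GA_i)(\sum_G\xi_i'^2)$. The sum of these bounds has mean at most $Cnme_n=o(\sqrt n)$.
2. The variables $V_G'-\sum_G\bar v_i\xi_i'^2$ are independent and centered, with variances $O(\log^2m)$. Their sum has variance $O(n\log^2m/m)=o(n)$.
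3. The variables $\psi(\bar Z_i)-\bar v_i\xi_i'^2$ are independent, with second moments at most $Ce_n\log^2n+o(1)=o(1)$. By (16), their means are $\alpha_0+o(n^{-1/2})$.

Together these show that $\sqrt n(\hat\alpha-\alpha_0)\to0$ in probability. Choose $t_n\to0$ so slowly that $\sqrt n(\hat\alpha-\alpha_0)/t_n\to0$ in probability as well. Apply $K_{\tilde\alpha}$ with $\tilde\alpha=\hat\alpha+t_nN/\sqrt n$, where $N$ is an independent standard normal variable.

Given the data, the law of $\tilde\alpha$ is within $\min\{1,\sqrt n|\hat\alpha-\alpha_0|/t_n\}$ in total variation of the law of $\alpha_0+t_nN/\sqrt n$. We may thus replace $\tilde\alpha$ by the latter variable at cost $o(1)$. This variable is independent of the data. Conditionally on $N$, with $|N|\le t_n^{-1/2}$, Lemma 6 and (16) give an error $o(1)$. Hence $\delta_n(\mathcal L)\to0$.

*Necessity in (a).* Suppose $h\Lambda(h)\not\to0$. By monotonicity, for every sufficiently small fixed $\mu>0$ we have $\Lambda(\varepsilon/\sqrt n)\ge\mu\sqrt n$ along a subsequence. Apply Lemma 7 with $m=n$, $\kappa=1$, $\pi=\mu/\sqrt n$, and constant variances $v_i=v_0+n^{-1/2}$. Along that subsequence the Lévy measure is allowed in $\mathcal L$.

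For small $\mu$ and large $n$, the lemma gives $\|P_1-P_*\|\le\|P_1-P_0\|-c\mu/2$. By Lemma 5 with $d=1$, no kernel maps $(P_*,P_1)$ to $(P_0,P_1)$ with error tending to zero. Thus $\delta_n(\mathcal L)\not\to0$.

*Lower bounds in (b) and (c).* Put

$$m=\lfloor n/k\rfloor,\qquad\kappa^2=\frac{\log n}{20},\qquad x_n=\frac{\varepsilon\kappa}{\sqrt n},\qquad n\pi=\min\Big\{\Lambda(x_n),\frac{\sqrt n}{\log n}\Big\}.$$

Take $b=0$ and $k$ consecutive time intervals of length $m/n$. For $\omega\in\{0,1\}^k$, specify the $j$-th interval as follows.

- If $\omega_j=1$, there are no jumps, and $\sigma^2$ equals $v_0$ plus $c_0k^{-\beta}$ times the tent $\varphi$ rescaled to the interval.
- If $\omega_j=0$, then $\sigma^2=v_0$, and the jumps are those of Lemma 7.

On the remaining time, $\sigma^2=v_0$ and there are no jumps. For small $c_0$ these parameters belong to $\Sigma$ and $\mathcal A$. Since $k^{-\beta}\asymp m^{-1/2}$, the hypotheses of Lemma 7 on the $v_i$ hold.

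We have $\mu\le k^{-1/2}\le n^{-1/6}$, $\tau=\mu n^{1/40}$ and $m\ge\sqrt n$. Hence $\tau\le1$ and $\tau^{4/3}+\tau m^{-1/4}=o(\mu)$. On each interval, the Bayes error with jumps therefore exceeds that of the target by at least $c\mu-Cm^{-1/2}$. Lemma 5 gives

$$\delta_n(\mathcal A)\ge c\min\{1,\sqrt k\,\mu\}-C\rho_n\ge c\min\Big\{1,\frac{\Lambda(x_n)\log n}{\sqrt n}\Big\}-C\rho_n .$$

This proves the lower bound in (c). Finally, $\log n/\sqrt n\asymp x_n\sqrt{\log(1/x_n)}$ and $x_{n+1}/x_n\to1$. Since $\Lambda$ is monotone, necessity in (b) follows. ■

**Remark 3** *The tail of every Lévy measure of finite variation satisfies the condition of Theorem 2(a). It need not satisfy that of Theorem 2(b). An example is the measure with masses $j^{-2}e^{j^6}$ at the points $e^{-j^6}$, $j\ge1$. Thus an unknown time dependence of the jump intensity can destroy the equivalence even when the jumps are summable.*
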